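# On Whitened Data, a Gaussian Base Gives the Shortest Linear Stochastic Interpolant up to a Sharp Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic interpolant can start from any base distribution, and the base can be tuned to shorten the resulting probability flow. We determine the largest possible gain for interpolants that combine independent samples of the base, the target and a Gaussian noise with nonnegative scalar coefficients. Let $K$ be the infimum of the Poincaré constants of the whitened target under Gaussian smoothing. For example, $K\le 4R^2$ if the whitened target lies in a ball of radius $R$. For a centered target with identity covariance, we prove that no base and no schedule shortens the path of the Gaussian trigonometric interpolant by more than a factor $C\log(2K)$. The constant $C$ is universal, the base may depend on the target, and neither needs a density. The logarithm is sharp. Whitening cannot be omitted: for some ill-conditioned targets, and interpolants without latent noise, all Gaussian bases lose a power of the dimension. For a covariance with condition number $\kappa$, every path is nevertheless at least as long as the Wasserstein distance from the target to the matching Gaussian, divided by $C\log(2\kappa K)$. The proofs rest on a dimension-free central limit theorem whose error is proportional to the initial Wasserstein distance from the Gaussian.

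## 1 Introduction

Diffusion models generate data from Gaussian noise. The stochastic interpolants of Albergo and Vanden-Eijnden (2023) remove this restriction. Given a target $\rho_1$ on $\mathbb R^d$, one picks any base $\rho_0$ and forms

$$x_t=a_tx_0+b_tx_1+c_tz,\qquad x_0\sim\rho_0,\quad x_1\sim\rho_1,\quad z\sim N(0,\mathrm{Id})\quad\text{independent}.\tag{1}$$

The schedule $(a_t,b_t,c_t)$ runs from $(1,0,0)$ to $(0,1,0)$. The latent term $c_tz$ was added by Albergo et al. (2023). The standard example is the trigonometric schedule

$$a_t=\cos(\tfrac12\pi t),\qquad b_t=\sin(\tfrac12\pi t),\qquad c_t=0.\tag{2}$$

The law $\rho_t$ of $x_t$ is transported by the velocity $v_t(x)=\mathbb E[\dot x_t\mid x_t=x]$, which is learned by minimizing

$$G(\hat v)=\int_0^1\mathbb E\big[|\hat v_t(x_t)|^2-2\dot x_t\cdot\hat v_t(x_t)\big]dt.$$

The action and the length of the resulting path are

$$\mathcal A=-\inf_{\hat v}G(\hat v)=\int_0^1\mathbb E|v_t(x_t)|^2dt,\qquad \mathcal L=\int_0^1\big(\mathbb E|v_t(x_t)|^2\big)^{1/2}dt.\tag{3}$$

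Albergo and Vanden-Eijnden propose to shorten the path by optimizing the schedule and the base, and they observe better likelihoods when they do so. They restrict the base to be Gaussian for practical reasons. In their Appendix D.2 they consider optimizing over all bases, and note that even $\rho_0=\rho_1$ does not make the velocity vanish in general. This leaves open how much the Gaussian restriction costs, and hence how much transport can be saved by the freedom to choose the base.

We answer this question. Our **main contributions** are the following, where $K$ is the smoothed Poincaré constant defined in Section 1.2.

- For a centered target with identity covariance, the standard Gaussian base with the schedule (2) has length within a factor $C\log(2K)$ of the best interpolant (1), over all bases and all nonnegative schedules. The dimension enters only through $K$ (Proposition 1).
- For an invertible covariance with condition number $\kappa$, every such interpolant has length at least $W/(C\log(2\kappa K))$. Here $W$ is the Wasserstein distance from the target to the Gaussian with the same covariance (Proposition 2).
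- For identity covariance, the normalized sum of $n$ independent copies of $x_1$ lies within Wasserstein distance $120K(1+\log n)n^{-1/2}\,W$ of the Gaussian. This yields a dimension-free stability theorem for Pólya's characterization of the Gaussian law (Proposition 3).
- The factor $\log K$ is attained in dimension one (Proposition 4). Without whitening, a non-Gaussian base can beat every Gaussian base by a factor of order $d^{1/20}$ among interpolants with $c_t=0$, although $K\le 64d$ (Proposition 5).

### 1.1 Related works

**Choice of the path.** The regression objective above was also introduced by Liu et al. (2023) and Lipman et al. (2023). Shaul et al. (2023) minimize the kinetic energy over schedules for a Gaussian base. Recent work on optimal schedules includes Damsholt et al. (2026), Claustre et al. (2026) and Becker et al. (2026), with a Gaussian or point-mass base.

**Choice of the base.** Data-dependent Gaussian priors (Lee et al., 2022) and heavy-tailed noise (Pandey et al., 2024) have been used in diffusion models. Jolicoeur-Martineau et al. (2023) compared several noise laws experimentally and found the Gaussian best. We know of no earlier theorem that compares the path length of the Gaussian base with that of all bases adapted to a given target.

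**Characterizations of the Gaussian.** Pólya (1923) showed that a finite-variance law preserved by $x\mapsto(x+x')/\sqrt2$, with $x'$ an independent copy, is Gaussian. Tanaka (1973) showed that this operation does not increase the Wasserstein distance to the Gaussian. Strict contraction is known for entropy and Fisher information under a spectral gap (Ball et al., 2003; Johnson and Barron, 2004), and in higher dimensions under log-concavity (Ball and Nguyen, 2012; Eldan and Mikulincer, 2020). Those functionals are infinite for singular targets and are not controlled by path length. The Wasserstein central limit theorems of Zhai (2018), Courtade et al. (2019) and Bonis (2020) give absolute errors in terms of the dimension, moments or the Poincaré constant. A comparison of two lengths that may both be small needs an error proportional to the initial distance.

**Tools.** We use the replacement scheme of Zhai (2018), and the orthogonality of the relative score to affine functions as in Johnson and Barron (2004). Lemma D.1 is a nonasymptotic, relative form of a decay rate found by Chen and Niles-Weed (2022). The entropy estimate in Lemma B.1 is of the type used by Otto and Villani (2000) and Polyanskiy and Wu (2016).

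### 1.2 Notations and assumptions

The target is centered and has an invertible covariance $\Sigma$ with condition number $\kappa$. The base is any law with finite second moment. The coefficients in (1) are nonnegative and absolutely continuous.

We write $\|U\|=(\mathbb E|U|^2)^{1/2}$, and $W_2(U,V)$ for the Wasserstein-2 distance between the laws of $U$ and $V$. We set $\gamma_\Sigma=N(0,\Sigma)$, $\gamma=\gamma_{\mathrm{Id}}$ and

$$W=W_2(\rho_1,\gamma_\Sigma).$$

The length and action of the schedule (2) with base $\gamma$ are $\mathcal L_\gamma$ and $\mathcal A_\gamma$. The letter $C$ denotes universal constants.

Let $C_P(U)$ be the least constant such that $\operatorname{Var}f(U)\le C_P(U)\,\mathbb E|\nabla f(U)|^2$ for all smooth $f$. The *smoothed Poincaré constant* of the target is

$$K=\inf_{\sigma\ge0}C_P\big(\Sigma^{-1/2}x_1+\sigma z\big)\ \ge 1.\tag{4}$$

Smoothing is allowed at any noise level, so $K$ can be small for multimodal or singular targets:

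- If $|\Sigma^{-1/2}x_1|\le R$ almost surely, then $K\le4R^2$. The same bound holds for a product of any number of such blocks (Appendix A).
- If the target is log-concave, then $K\le C\log(d+1)$ (Klartag, 2023).

We assume $K<\infty$ in every bound where it appears.

## 2 Optimizing over All Bases

Our main result is the following.

**Proposition 1.** *Let $\Sigma=\mathrm{Id}$. For every base and every schedule,*

$$\mathcal L_\gamma\le192\,\mathcal L+160\,W\qquad\text{and}\qquad \mathcal L_\gamma\le C\log(2K)\,\mathcal L.\tag{5}$$

*If the schedule is fixed to be (2), then for every base*

$$\mathcal A_\gamma\le C\log^2(2K)\,\mathcal A.\tag{6}$$

The proof is in Appendix B. We list some consequences.

- The infimum of $\mathcal A$ over time changes of a schedule is $\mathcal L^2$. The least action over all bases and schedules therefore lies between $\mathcal L_\gamma^2/(C\log^2(2K))$ and $\mathcal L_\gamma^2$.
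- The factor in (5) is $O(\log d)$ for whitened data of polynomial radius and $O(\log\log d)$ for log-concave data. It is bounded for products of bounded blocks.
- The proof uses $v_t$ only through the continuity equation. The bounds remain valid when the competing velocity is learned among gradient fields.
- Any field $\hat v$ trained with the Gaussian base and the schedule (2) satisfies $-G(\hat v)\le\mathcal A_\gamma$. By (6), one trained model gives a lower bound on the action of every other base with that schedule.

The argument has three parts.

**A short path makes the target almost a fixed point.** Every $\rho_t$, including the base, is within distance $\mathcal L$ of the target. Suppose for simplicity that $c_t=0$. At some time $a_t=b_t$, and there $x_t$ is close to a multiple of $x_1+x_1'$. So the target is within $4\mathcal L$ of the law of $(x_1+x_1')/\sqrt2$.

**Almost fixed points are almost Gaussian.** Repeating the averaging $m$ times moves the target by at most $4m\mathcal L$. After $m=O(\log 2K)$ repetitions, the distance to $\gamma$ has shrunk by a fixed factor. Hence $W\le C\log(2K)\mathcal L$, and the base is equally close to $\gamma$.

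**The Gaussian path is comparable to an inscribed polygon.** Two nearby curves can have very different lengths, so the previous step is not enough. We show that $\mathcal L_\gamma$ is at most eight times the length of a polygon inscribed at dyadic noise levels. Replacing $\gamma$ by $\rho_0$ moves each vertex by at most its noise level times $W_2(\rho_0,\gamma)$, and these errors are summable.

### 2.1 Targets with arbitrary covariance

Interpolant flows commute with invertible linear maps (see Hertrich et al., 2025). When $c_t=0$, Proposition 1 therefore holds for any $\Sigma$, with base $\gamma_\Sigma$ and lengths measured in the norm $|\Sigma^{-1/2}x|$. In the Euclidean norm this costs a factor $\sqrt\kappa$ in (5). The next bound depends on $\kappa$ only logarithmically.

**Proposition 2.** *For every invertible $\Sigma$, every base and every schedule,*

$$W_2(\rho_1,\gamma_\Sigma)\le C\log(2\kappa K)\,\mathcal L.\tag{7}$$

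The proof is in Appendix C. Thus, up to a logarithm, no linear interpolant from any base is shorter than optimal transport from the matching Gaussian. This includes the base $\rho_0=\rho_1$, whose optimal transport cost is zero.

### 2.2 Link with the central limit theorem

Let $S_n$ be $n^{-1/2}$ times a sum of $n$ independent copies of $x_1$.

**Proposition 3.** *For every $n\ge1$,*

$$W_2(S_n,\gamma_\Sigma)\le120\sqrt\kappa\,K\,\frac{1+\log n}{\sqrt n}\;W_2(\rho_1,\gamma_\Sigma).\tag{8}$$

*Moreover, for every $\eta\in[0,1]$ and every centered, possibly degenerate, Gaussian vector $g$ independent of $S_2$,*

$$W_2(\rho_1,\gamma_\Sigma)\le C\log(2\kappa K)\;W_2(x_1,\eta S_2+g).\tag{9}$$

The proof is in Appendix D. Inequality (8) turns Tanaka's monotonicity into a strict contraction for large $n$. With $\eta=1$ and $g=0$, inequality (9) is a linear stability estimate for Pólya's theorem.

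## 3 Examples Where a Non-Gaussian Base Helps

### 3.1 Tails spread over many scales

Under (2), a large value of $x_t$ can come from a large $x_0$ or from a large $x_1$. These two explanations give velocities of opposite signs. If both tails have density proportional to $|x|^{-3}$, the two contributions cancel. A law of finite variance can follow this power law over many scales.

**Proposition 4.** *For every sufficiently large $M$ there is a target on $\mathbb R$ with mean zero, variance one, a smooth density and $K\le4e^{4M}$, such that:*

1. *every interpolant (1) with a Gaussian base has $\mathcal L\ge\frac12$;*
2. *the schedule (2) with $\rho_0=\rho_1$ has $\mathcal L^2\le\mathcal A\le C/M^2$.*

The proof is in Appendix E. It follows that $\log(2K)$ cannot be replaced by $o(\log K)$ in (5), (6), (7) or (9). For (9), note that $x_{1/2}$ has the law of $S_2$ in the second case.

### 3.2 Ill-conditioned targets

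Coordinates of tiny variance may carry information about coordinates of large variance. This information sharpens $\mathbb E[\dot x_t\mid x_t]$ and lengthens the path. A sparse base can hide it at much lower cost than any Gaussian.

**Proposition 5.** *For every sufficiently large $d$ there is a centered target on $\mathbb R^d$ with bounded support, invertible covariance and $K\le64d$, such that:*

1. *every interpolant (1) with a Gaussian base, of any mean and covariance, and with $c_t=0$ has $\mathcal L\ge\frac1{36}$;*
2. *some base gives $\mathcal L\le Cd^{-1/20}$ with the schedule (2).*

The proof is in Appendix F.

## 4 Discussion and Open Problems

For whitened data with moderate $K$, replacing the Gaussian base changes the best achievable length by at most a logarithmic factor. A larger gain requires ill-conditioning, or a change that leaves the class (1), such as dependent endpoints or a nonlinear interpolant.

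The results have limits. The constants are large, so they do not exclude constant-factor gains that matter in practice. They concern length and action, and make no claim about the difficulty of learning the velocity or integrating the flow.

Two questions remain. The first is whether the factor $\log n$ in (8) can be removed. The second is whether the best Gaussian base is optimal up to logarithms for every covariance when velocities are restricted to gradient fields. The lower bound in Proposition 5 does not apply to that case.

## A Background on Wasserstein Distances and Gaussian Smoothing

The pair $(\rho_t,v_t)$ solves the continuity equation in the sense of distributions. By Ambrosio et al. (2008, Theorem 8.3.1),

$$W_2(\rho_t,\rho_{t'})\le\int_t^{t'}\|v_r(x_r)\|\,dr\qquad(t\le t').\tag{A.1}$$

Adding the same independent vector to two random vectors does not increase their $W_2$ distance. The distance between two laws is at least the distance between the Gaussians with the same means and covariances (Gelbrich, 1990).

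We use two standard facts on Poincaré constants (Bakry et al., 2014). First, $C_P(U+\sigma z)\le C_P(U)+\sigma^2$ when $z$ is independent of $U$. Second, a density $q$ with $-\nabla^2\log q\succeq\ell\,\mathrm{Id}$, $\ell>0$, has Poincaré constant at most $1/\ell$.

Suppose $|U|\le R$ and $\sigma^2=2R^2$. The density $q$ of $U+\sigma z$ satisfies

$$-\nabla^2\log q=\sigma^{-2}\mathrm{Id}-\sigma^{-4}\operatorname{Cov}(U\mid U+\sigma z)\succeq(4R^2)^{-1}\mathrm{Id}.$$

This proves $K\le4R^2$. For a product of such blocks, the Hessian is block diagonal and the same bound holds.

The next lemma removes the overall scale of an interpolant.

**Lemma A.1.** *Let $m_2=\|x_1\|$ and suppose $\mathcal L\le m_2/2$. Then $\|x_t\|\ge m_2/2$ for all $t$. The rescaled vectors $\bar x_t=m_2x_t/\|x_t\|$ satisfy*

$$W_2(\bar x_t,\bar x_{t'})\le4W_2(\rho_t,\rho_{t'}),\qquad W_2(\bar x_t,V)\le2W_2(x_t/r,V)\tag{A.2}$$

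*for every $r>0$ and every $V$ with $\|V\|=m_2$.*

*Proof.* By (A.1), $\|x_t\|\ge m_2-W_2(\rho_t,\rho_1)\ge m_2/2$. Nonzero elements of a normed space satisfy

$$\Big\|\frac U{\|U\|}-\frac V{\|V\|}\Big\|\le\frac{2\|U-V\|}{\|V\|}.$$

Apply this to optimal couplings. ∎

For the rest of this appendix let $\Sigma=\mathrm{Id}$. Define the Ornstein–Uhlenbeck evolution

$$y_s=e^{-s}x_1+\tau_sz,\qquad\tau_s=\sqrt{1-e^{-2s}},\qquad\lambda_s=\frac1{e^{2s}-1}\le\frac1{2s},$$

and let $\mu_s$ be the law of $y_s$. For $s>0$ set

$$\varphi_s=\log\frac{d\mu_s}{d\gamma},\qquad u_s=\nabla\varphi_s,\qquad D(s)=\mathbb E\varphi_s(y_s),\qquad J(s)=\|u_s(y_s)\|^2.$$

**Lemma A.2.** *For $s,r>0$:*

1. *$\nabla^2\varphi_s\succeq-\lambda_s\mathrm{Id}$.*
2. *Each component of $u_s$ is orthogonal in $L^2(\mu_s)$ to the affine functions, and $J(s)\le\lambda_sd$.*
3. *Realize $y_{s+r}=e^{-r}y_s+\tau_rz'$ with $z'$ an independent standard Gaussian. Then $u_{s+r}(y_{s+r})=e^{-r}\mathbb E[u_s(y_s)\mid y_{s+r}]$. In particular, $e^{2s}J(s)$ is nonincreasing.*
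4. *$D(s)-D(s+r)=\int_s^{s+r}J$, and $0\le D(s)\le\frac12\lambda_sW^2$.*
5. *We have*

$$\mathcal L_\gamma=\int_0^\infty\sqrt{J(s)}\,ds,\qquad\mathcal A_\gamma=\frac\pi2\int_0^\infty\sqrt{e^{2s}-1}\,J(s)\,ds,\qquad W_2(\mu_s,\gamma)\le\int_s^\infty\sqrt J.$$

*Proof.* Differentiating the Gaussian convolution gives

$$u_s(y)=y-\tau_s^{-1}\mathbb E[z\mid y_s=y],\qquad\nabla^2\varphi_s=-\lambda_s\mathrm{Id}+\tau_s^{-2}\operatorname{Cov}(z\mid y_s).$$

This proves 1. It also gives $\mathbb Eu_s(y_s)=0$ and $\mathbb E[u_s(y_s)y_s^T]=\mathrm{Id}-\mathrm{Id}=0$. Hence $d+J(s)=\|y_s-u_s(y_s)\|^2\le d/\tau_s^2$, which proves 2.

Let $q_s$ be the density of $\mu_s$. The score of $y_{s+r}$ equals both $e^r\mathbb E[\nabla\log q_s(y_s)\mid y_{s+r}]$ and $-\tau_r^{-1}\mathbb E[z'\mid y_{s+r}]$. Average these two expressions with weights $e^{-2r}$ and $\tau_r^2$, and add $y_{s+r}$. This proves 3.

The identity in 4 is de Bruijn's identity. For the upper bound, couple $\rho_1$ and $\gamma$ optimally and use the joint convexity of relative entropy. The relative entropy between $N(e^{-s}x,\tau_s^2\mathrm{Id})$ and $N(e^{-s}x',\tau_s^2\mathrm{Id})$ is $\frac12\lambda_s|x-x'|^2$.

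For 5, set $e^{-s}=\sin(\frac12\pi t)$, so that the Gaussian trigonometric interpolant has law $\mu_s$. The formula for $u_s$ gives

$$v_t=\tfrac\pi2\cot(\tfrac12\pi t)\,u_s=|ds/dt|\,u_s.$$

Change variables in (3) and (A.1). ∎

## B Proof of Proposition 1

This appendix uses Proposition 2, which is proved independently in Appendices C and D. Let $\Sigma=\mathrm{Id}$, and set

$$s_k=2^{-k}\quad(k\ge0),\qquad w_k=W_2(\mu_{s_k},\mu_{s_{k-1}})\quad(k\ge1).$$

**Lemma B.1.** *We have*

$$\mathcal L_\gamma\le8\sum_{k\ge1}w_k,\qquad\mathcal A_\gamma\le C\sum_{k\ge1}s_k^{-1/2}w_k^2.$$

*Proof.* Fix $s>0$. Let $(U,V)$ be an optimal coupling of $\mu_s$ and $\mu_{2s}$, and put $w=\|U-V\|$. The function $\varphi_s$ lies between two quadratic functions, so $\varphi_s(U)$ and $\varphi_s(V)$ are integrable.

The relative entropy of $\mu_{2s}$ with respect to $\mu_s$ is nonnegative, so $D(2s)\ge\mathbb E\varphi_s(V)$. By Lemma A.2(1) and Taylor's formula,

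$$\mathbb E\varphi_s(V)\ge D(s)-w\sqrt{J(s)}-\frac{w^2}{4s}.$$

Since $J$ is nonincreasing, Lemma A.2(4) gives

$$sJ(2s)\le D(s)-D(2s)\le w\sqrt{J(s)}+\frac{w^2}{4s}.$$

Put $A_k=s_k\sqrt{J(s_k)}$. Taking $s=s_k$ and multiplying by $4s_k$, we obtain $A_{k-1}^2\le4w_kA_k+w_k^2$. Therefore

$$A_{k-1}\le\tfrac12A_k+4w_k,\qquad A_{k-1}^2\le\tfrac12A_k^2+9w_k^2.$$

Lemma A.2(2) gives $A_k^2\le ds_k/2$, so $\sum A_k$ and $\sum s_k^{-1/2}A_k^2$ are finite. We may therefore sum the two recursions and absorb the first term on each right side:

$$\sum_{k\ge0}A_k\le8\sum_{k\ge1}w_k,\qquad\sum_{k\ge0}s_k^{-1/2}A_k^2\le18\sum_{k\ge1}s_k^{-1/2}w_k^2.\tag{B.1}$$

Now split the integrals of Lemma A.2(5) into the ranges $[1,\infty)$ and $[s_k,2s_k]$ for $k\ge1$. On the first range, $J(s)\le e^{-2(s-1)}A_0^2$. On the others, $J(s)\le J(s_k)$ and $\sqrt{e^{2s}-1}\le4\sqrt{s_k}$. This gives

$$\mathcal L_\gamma\le\sum_{k\ge0}A_k,\qquad\mathcal A_\gamma\le2\pi\sum_{k\ge0}s_k^{-1/2}A_k^2.$$

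The lemma follows from (B.1). ∎

**Proof of (5).** The Gaussian trigonometric interpolant has $\|\dot x_t\|=\frac\pi2\sqrt d$, so $\mathcal L_\gamma\le\frac\pi2\sqrt d$. We may thus assume $\mathcal L\le\sqrt d/2$ and use Lemma A.1. In particular, $r_t=(a_t^2+b_t^2+c_t^2)^{1/2}$ never vanishes.

The ratio $b_t/r_t$ moves continuously from $0$ to $1$. Let $t_k$ be the first time it equals $e^{-s_k}$, so that $t_0<t_1<\cdots$. At time $t_k$,

$$x_t/r_t=e^{-s_k}x_1+\alpha x_0+\zeta z,\qquad\alpha^2+\zeta^2=\tau_{s_k}^2.$$

If $x_0$ is replaced by an independent standard Gaussian, the right side has law $\mu_{s_k}$. By (A.2),

$$W_2(\bar x_{t_k},\mu_{s_k})\le2\tau_{s_k}W_2(\rho_0,\gamma).$$

Consequently,

$$w_k\le4W_2(\rho_{t_{k-1}},\rho_{t_k})+2(\tau_{s_k}+\tau_{s_{k-1}})\,W_2(\rho_0,\gamma).$$

We have $\sum_{k\ge0}\tau_{s_k}\le\sum_{k\ge0}\sqrt{2s_k}<5$ and $W_2(\rho_0,\gamma)\le\mathcal L+W$. Together with (A.1), this gives

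$$\sum_{k\ge1}w_k\le4\mathcal L+20(\mathcal L+W).$$

Lemma B.1 yields the first inequality in (5). The second follows from Proposition 2 with $\kappa=1$.

**Proof of (6).** For the schedule (2), define $t_k$ by $\sin(\frac12\pi t_k)=e^{-s_k}$. Then $W_2(\rho_{t_k},\mu_{s_k})\le\tau_{s_k}W_2(\rho_0,\gamma)$, and

$$t_k-t_{k-1}\le1-t_{k-1}\le\cos(\tfrac12\pi t_{k-1})=\tau_{s_{k-1}}\le2\sqrt{s_k}.$$

By (A.1) and the Cauchy–Schwarz inequality,

$$s_k^{-1/2}w_k^2\le4\int_{t_{k-1}}^{t_k}\|v_t(x_t)\|^2dt+32\sqrt{s_k}\,W_2^2(\rho_0,\gamma).$$

Lemma B.1 gives $\mathcal A_\gamma\le C\mathcal A+C(\mathcal L+W)^2$. Proposition 2 and $\mathcal L^2\le\mathcal A$ complete the proof. ∎

## C Proof of Proposition 2

Let $m_2=\|x_1\|$. If $\mathcal L>m_2/2$, then $W\le\sqrt2\,m_2\le3\mathcal L$. We may therefore assume that Lemma A.1 applies.

The difference $a_t-b_t$ moves from $1$ to $-1$, so $a_t=b_t$ at some time $t$. At this time put

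$$r=\big(2a_t^2+c_t^2d/m_2^2\big)^{1/2},\qquad\eta=\frac{\sqrt2\,a_t}r,\qquad V=\eta S_2+\frac{c_t}rz.$$

Here $r>0$ because $\|x_t\|>0$. Also $\eta\le1$ and $\|V\|=m_2$.

Replacing $x_0$ by an independent copy of $x_1$ turns $x_t/r$ into a vector with the law of $V$. Hence

$$W_2(x_t/r,V)\le\frac{a_t}rW_2(\rho_0,\rho_1)\le\frac{\mathcal L}{\sqrt2}.$$

By (A.2), $W_2(\bar x_t,V)\le\sqrt2\,\mathcal L$ and $W_2(\bar x_t,x_1)\le2\mathcal L$. Thus $W_2(x_1,V)\le4\mathcal L$, and (7) follows from (9). ∎

## D Proof of Proposition 3

The elementary contraction estimate is $W_2(\mu_s,\gamma)\le e^{-s}W$. Since the first two moments of $\rho_1$ and $\gamma$ agree, it can be improved by a factor of order $Ke^{-2s}$.

**Lemma D.1.** *If $\Sigma=\mathrm{Id}$, then for all $s\ge0$,*

$$W_2(\mu_s,\gamma)\le120\,Ke^{-3s}\,W.$$

*Proof.* Choose $\sigma_0$ with $C_P(x_1+\sigma_0z)\le2K$. Testing on linear functions shows that $1+\sigma_0^2\le2K$.

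Define $s_*$ by $e^{2s_*}=16K$, and let $y=y_{s_*}$. Then $y=e^{-s_*}(x_1+\sigma z)$ with $\sigma^2=16K-1\ge\sigma_0^2$. Hence

$$C_P(y)\le\frac{2K+16K}{16K}\le2.$$

Since $e^{2(s_*-1)}\ge2K$, Lemma A.2(4) and the monotonicity of $J$ give

$$J(s_*)\le D(s_*-1)\le\frac{W^2}{2K}.\tag{D.1}$$

Fix $r\ge1$ and a smooth, compactly supported vector field $f$. Define

$$F(x)=\mathbb Ef(e^{-r}x+\tau_rz').$$

By Lemma A.2(3),

$$\mathbb E\big[u_{s_*+r}(y_{s_*+r})\cdot f(y_{s_*+r})\big]=e^{-r}\,\mathbb E[u_{s_*}(y)\cdot F(y)].\tag{D.2}$$

By Lemma A.2(2), we may subtract an affine function from each component $F_i$ on the right. Choose the affine function $\ell_i$ such that $F_i-\ell_i$ and its gradient have mean zero under the law of $y$. Two applications of the Poincaré inequality give

$$\mathbb E(F_i-\ell_i)^2(y)\le4\,\mathbb E|\nabla^2F_i(y)|_{\mathrm{HS}}^2,$$

where $|\cdot|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm.

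Gaussian integration by parts gives

$$\nabla^2F_i(x)=e^{-2r}\tau_r^{-2}\,\mathbb E\big[(z'z'^T-\mathrm{Id})f_i(e^{-r}x+\tau_rz')\big].$$

For a symmetric matrix $Q$ with $|Q|_{\mathrm{HS}}=1$, the variable $z'^TQz'$ has variance $2$. By duality and the Cauchy–Schwarz inequality,

$$|\nabla^2F_i(x)|_{\mathrm{HS}}^2\le2e^{-4r}\tau_r^{-4}\,\mathbb Ef_i(e^{-r}x+\tau_rz')^2.$$

Summing over $i$ shows that (D.2) is at most

$$2\sqrt2\,e^{-3r}\tau_r^{-2}\sqrt{J(s_*)}\;\|f(y_{s_*+r})\|.$$

The fields $f$ are dense in $L^2(\mu_{s_*+r})$. Taking the supremum over $f$, and using (D.1) and $\tau_r^{-2}\le\frac32$, we obtain

$$\sqrt{J(s_*+r)}\le3e^{-3r}K^{-1/2}W\qquad(r\ge1).$$

For $s\ge s_*+1$, Lemma A.2(5) now gives

$$W_2(\mu_s,\gamma)\le e^{-3(s-s_*)}K^{-1/2}W=64Ke^{-3s}W.$$

For $s\le s_*+1$, we use $W_2(\mu_s,\gamma)\le e^{-s}W\le16e^2Ke^{-3s}W$, and $16e^2<120$. ∎

**Proof of (8).** First let $\Sigma=\mathrm{Id}$. For an integer $j\ge1$, take $e^{2s}=j$ in Lemma D.1 and multiply by $\sqrt j$:

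$$W_2\big(x_1+\sqrt{j-1}\,z,\ \sqrt j\,z\big)\le\frac{120KW}j.$$

For $0\le j\le n$, let $U_j$ be the sum of $n-j$ independent copies of $x_1$ and an independent $N(0,j\,\mathrm{Id})$ vector. The laws of $U_{j-1}$ and $U_j$ are obtained from the two laws above by adding the same independent vector. Hence

$$\sqrt n\,W_2(S_n,\gamma)=W_2(U_0,U_n)\le\sum_{j=1}^n\frac{120KW}j\le120K(1+\log n)W.$$

For general $\Sigma$, apply this bound to $\Sigma^{-1/2}x_1$. Changing the norm on the two sides costs a factor $\sqrt\kappa$.

**Proof of (9).** For a centered law $\nu$, let $T\nu$ be the law of $\eta(U+U')/\sqrt2+g$, where $U,U'\sim\nu$ and $g$ are independent.

The map $T$ does not increase $W_2$ between centered laws. To see this, use two independent copies of an optimal coupling and the same $g$. The two differences are independent and centered, so their squared norms add.

With $\delta=W_2(\rho_1,T\rho_1)$, it follows that $W_2(\rho_1,T^m\rho_1)\le m\delta$ for every $m\ge1$. Moreover, $T^m\rho_1$ is the law of $\eta^mS_{2^m}$ plus an independent centered Gaussian. The law $\gamma'=T^m\gamma_\Sigma$ is Gaussian, and

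$$W_2(T^m\rho_1,\gamma')\le W_2(S_{2^m},\gamma_\Sigma).$$

Take $m=\lceil4\log_2(1920\sqrt\kappa K)\rceil$. Since $1+\log n\le4n^{1/4}$, inequality (8) bounds the right side by $W/4$. Therefore $W_2(\rho_1,\gamma')\le m\delta+W/4$.

Gelbrich's inequality gives $W_2(\gamma_\Sigma,\gamma')\le W_2(\rho_1,\gamma')$. Hence

$$W\le2W_2(\rho_1,\gamma')\le2m\delta+\frac W2.$$

Thus $W\le4m\delta$, and $m\le C\log(2\kappa K)$. ∎

## E Proof of Proposition 4

**The target.** Let

$$f(r)=\frac1{\sqrt{2M}}\sin\frac{\pi(r-M)}M\quad\text{on }[M,2M],$$

and $f=0$ elsewhere. Then $\int f^2=\frac14$ and $\int(f')^2=\pi^2/(4M^2)$. Define a symmetric measure on $\mathbb R$ by

$$\Pi(dy)=f(\log|y|)^2\,|y|^{-3}dy.$$

Its second moment is $2\int f^2=\frac12$, and its mass is $p\le\frac12e^{-2M}$.

Let $H_1$ have law $(1-p)\delta_0+\Pi$, and put $x_1=z_1/\sqrt2+H_1$ with $z_1$ an independent standard normal. This target is centered, has variance one, and has a smooth density. Since $|H_1|\le e^{2M}$, the Hessian bound of Appendix A gives $K\le4e^{4M}$.

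**Gaussian bases.** Let $g$ be any Gaussian variable, coupled in any way with $(z_1,H_1)$. If $\|g\|>2$, then $\|x_1-g\|\ge1$.

Otherwise let $E=\{H_1\ne0\}$. Since $\mathbb Eg^4\le3\|g\|^4$,

$$\|x_1-g\|\ge\|x_1\mathbf 1_E\|-\|g\mathbf 1_E\|\ge2^{-1/2}-2(3p)^{1/4}\ge\tfrac12$$

for large $M$. By (A.1), every interpolant with a Gaussian base has $\mathcal L\ge\frac12$.

**The base $\rho_0=\rho_1$.** Write $x_0=z_0/\sqrt2+H_0$. Let $\theta=\frac12\pi t\in(0,\frac\pi2)$, $a=\cos\theta$ and $b=\sin\theta$. Then

$$x_t=\frac{az_0+bz_1}{\sqrt2}+Y,\qquad\partial_\theta x_t=\frac{az_1-bz_0}{\sqrt2}+Y',$$

where $Y=aH_0+bH_1$ and $Y'=aH_1-bH_0$. The variables $az_0+bz_1$, $az_1-bz_0$ and the pair $(H_0,H_1)$ are independent.

Let $E_2$ be the event that both $H_0$ and $H_1$ are nonzero. Conditioning on more information increases the norm of a conditional expectation, so

$$\big\|\mathbb E[\partial_\theta x_t\mid x_t]\big\|^2\le\big\|\mathbb E[Y'\mid Y,\mathbf 1_{E_2}]\big\|^2.$$

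The event $E_2$ contributes at most $\mathbb E[Y'^2\mathbf 1_{E_2}]=p/2$ to the right side. The event $H_0=H_1=0$ contributes nothing.

It remains to treat the event that exactly one of $H_0,H_1$ is nonzero. Put $f_a=f(\log|y|-\log a)$ and $f_b=f(\log|y|-\log b)$. The value $Y=y$ arises in two ways:

- from $H_0$, with density $(1-p)a^2f_a^2|y|^{-3}$, and then $Y'=-(b/a)y$;
- from $H_1$, with density $(1-p)b^2f_b^2|y|^{-3}$, and then $Y'=(a/b)y$.

The contribution of this event is therefore

$$(1-p)\int\frac{a^2b^2(f_b^2-f_a^2)^2}{a^2f_a^2+b^2f_b^2}\,\frac{dy}{|y|},$$

with the integrand taken as zero where the denominator vanishes. By the Cauchy–Schwarz inequality, $a^2b^2(f_a+f_b)^2\le a^2f_a^2+b^2f_b^2$. The integral is thus at most

$$\int(f_b-f_a)^2\frac{dy}{|y|}\le2\log^2(\tan\theta)\int(f')^2=\frac{\pi^2\log^2(\tan\theta)}{2M^2}.$$

Since $\log^2(\tan\theta)$ is integrable on $(0,\frac\pi2)$, we conclude that $\mathcal A\le C/M^2+Cp\le C/M^2$. ∎

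## F Proof of Proposition 5

Put $N=d-1$, $B=N^{1/20}$ and $\varepsilon=B^{-9}$. Write vectors as $(x',x'')\in\mathbb R\times\mathbb R^N$.

**The target.** Let $\xi$ be a standard normal conditioned on $|\xi|\le\sqrt N$. Let $U$ be uniform on $[0,1]$ and $q$ uniform on $\{1,\dots,N\}$, all independent. Set

$$x_1=\big(\xi,\ \varepsilon U\operatorname{sgn}(\xi)\,e_q\big).$$

This vector is centered. For large $N$ we have $0.99\le\mathbb E\xi^2\le1$ and $0.79\le\mathbb E|\xi|\le0.8$.

Multiply the second block by $\sqrt{3N}/\varepsilon$. The resulting vector has squared norm at most $4N$. Its covariance has diagonal blocks $\mathbb E\xi^2$ and $\mathrm{Id}$, and an off-diagonal block of norm $\frac{\sqrt3}2\mathbb E|\xi|<0.7$. Its eigenvalues are therefore at least $\frac14$. The whitened target lies in a ball of squared radius $16N$, so $K\le64d$.

**Gaussian bases.** Let $\rho_0$ be Gaussian and $c_t=0$. We may assume $\mathcal L\le\frac1{20}$. By (A.1), for all $t$,

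$$0.94\le\|x_t'\|\le1.05,\qquad\|a_tx_0''\|\le\|x_t''\|\le1.$$

Fix a time at which the schedule is differentiable and $b=b_t\in[\frac12,\frac34]$. Then $a=a_t>0$, since otherwise $\|x_t'\|\le\frac34$.

We first recover $\operatorname{sgn}\xi$ from $x_t''$. Let $I$ be the set of coordinates of the Gaussian vector $ax_0''$ whose second moment is at most $B^{-19}$. At most $N/B$ coordinates lie outside $I$. With probability at least $1-2/N$, all coordinates in $I$ have modulus at most $B^{-19/2}(1+2\sqrt{\log N})$.

With probability $1-o(1)$, the index $q$ belongs to $I$ and the spike $b\varepsilon U$ exceeds twice this bound. Let $\hat s\in\{\pm1\}$ be the sign of the coordinate of $x_t''$ of largest modulus in $I$. Then $\hat s=\operatorname{sgn}\xi$ with probability $1-o(1)$, uniformly in the base, the schedule and the time.

Let $F$ be $\hat s$ minus its orthogonal projection on $x_t'$. It is a function of $x_t$, with $\|F\|\le1$ and $\mathbb E[Fx_t']=0$. We have

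$$\mathbb E[\hat s\xi]=\mathbb E|\xi|+o(1),\qquad\mathbb E[\hat sx_t']=b\,\mathbb E|\xi|+o(1),\qquad\mathbb E[\xi x_t']=b\,\mathbb E\xi^2.$$

Hence, for large $N$,

$$\mathbb E[F\xi]\ge\mathbb E|\xi|\Big(1-\frac{b^2}{\|x_t'\|^2}\Big)-o(1)\ge\frac14.$$

Write $\dot x_t'=\alpha x_t'+\beta\xi$, with $\alpha=\dot a/a$ and $\beta=\dot b-\alpha b$. The first component of the velocity is $\alpha x_t'+\beta\,\mathbb E[\xi\mid x_t]$. Testing it against $F$ gives $|\beta|\le4\|v_t(x_t)\|$. The triangle inequality then gives $|\alpha|\le6\|v_t(x_t)\|$. Consequently,

$$|\dot b_t|\le9\|v_t(x_t)\|.$$

Integrating over the times at which $b_t\in[\frac12,\frac34]$ yields $\mathcal L\ge\frac1{36}$.

**A sparse base.** Let $\{(h_i,q_i)\}$ be a Poisson process on $[-B,B]\times\{1,\dots,N\}$, with uniform intensity and mean number of points $B^{14}$. Let $\xi_0$ be an independent standard normal. Set

$$x_0=\Big(\xi_0,\ \varepsilon\sum_ih_ie_{q_i}\Big).$$

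Then $\|x_0''\|\le\varepsilon B^8=1/B$. With the schedule (2), the second block of the velocity therefore has norm at most $C/B$.

For the first component, write $a=\cos(\frac12\pi t)$ and $b=\sin(\frac12\pi t)$. The times at which $\min(a,b)<1/B$ have measure at most $C/B$, and contribute at most $C/B$ to the length. Fix any other time.

The block $x_t''$ is a function of the unlabelled point configuration

$$\Xi=\{(ah_i,q_i)\}\cup\{(bU\operatorname{sgn}\xi,\ q)\}.$$

Given $\xi$, this is a Poisson process with one independent point added. The Poisson part has constant intensity $\lambda=B^{14}/(2aBN)$ on $[-aB,aB]\times\{1,\dots,N\}$. The added point has density $\psi=1/(bN)$ on a set of measure $bN$. That set lies in the support of the intensity because $b\le1\le aB$.

By the Mecke formula (Last and Penrose, 2017), the law of $\Xi$ given $\xi$ has density $\sum_{\omega\in\Xi}\psi(\omega)/\lambda$ with respect to the Poisson law. Under the Poisson law, this density has mean one and variance

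$$\int\frac{\psi^2}\lambda=\frac{2aB}{bB^{14}}\le2B^{-12}.$$

Let $P$ be the law of $(\xi,\xi_0,\Xi)$. Let $P_0$ be the law under which these three are independent, $\xi$ and $\xi_0$ are standard normal, and $\Xi$ is the Poisson process alone. Their total variation distance is at most $B^{-6}+1/N\le2B^{-6}$.

Put $w=a\xi-b\xi_0$, so that $\dot x_t'=\frac\pi2w$. Under $P_0$, the variable $w$ is centered and independent of $(x_t',\Xi)$. For every function $\Phi$ of $(x_t',\Xi)$ with $|\Phi|\le1$, the Cauchy–Schwarz inequality gives

$$|\mathbb E_P[w\Phi]|\le\int|w|\,d|P-P_0|\le CB^{-3}.$$

Thus $\bar w=\mathbb E_P[w\mid x_t',\Xi]$ satisfies $\mathbb E|\bar w|\le CB^{-3}$. Also $\mathbb E\bar w^4\le\mathbb Ew^4\le C$. By Hölder's inequality,

$$\mathbb E\bar w^2\le(\mathbb E|\bar w|)^{2/3}(\mathbb E\bar w^4)^{1/3}\le CB^{-2}.$$

Since $x_t$ is a function of $(x_t',\Xi)$, the first component of the velocity has norm at most $\frac\pi2\|\bar w\|\le C/B$. Adding the contributions gives $\mathcal L\le C/B\le Cd^{-1/20}$. ∎
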